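\documentclass[12pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scheme}[theorem]{Scheme}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\crit}{\mathcal{C}}
\newcommand{\traj}{\mathcal{T}}
\newcommand{\pred}{\mathcal{P}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\taum}{\tau_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Dissipativity-preserving schemes of arbitrary order\\ through critical points of the storage function}
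\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time discretization of a dissipative system should account exactly for the stored, supplied, and dissipated energy.
Karsai and Schulze achieved this with order two, for quadratic supply rates subject to an invertibility condition and for trajectories that avoid the critical points of the storage function.
We remove these restrictions for sufficiently smooth systems and inputs.
Our first scheme satisfies an exact discrete power balance for any supply rate and any numbers of inputs and outputs.
With enough quadrature nodes and small steps, it is well-posed and has any prescribed order if the critical points on the trajectory are of finite type.
This holds for every real-analytic storage function.
For quadratic supply rates with a smoothly factored dissipation rate, a second scheme also adjusts the outputs and approximates the state with order $2N$ from $N$ input samples per step.
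It applies to every continuously differentiable storage function, at the price of a nonconvex minimization that can be avoided in the smooth finite-type case.
\end{abstract}

{\small\noindent\textbf{Keywords:} dissipative systems, time discretization, power balance, critical points, {\L}ojasiewicz inequality

\noindent\textbf{AMS subject classifications:} 37M15, 65L20, 65P10, 93C10}

\section{Introduction}

The energy stored in a dissipative system changes by the amount supplied minus the amount dissipated~\cite{Willems}.
Stability and gain estimates rest on this balance, and standard integrators do not reproduce it.
For port-Hamiltonian systems, discrete balances are obtained from discrete gradients~\cite{CH}, from Gauss collocation if the energy is quadratic~\cite{KL}, and from Petrov--Galerkin methods~\cite{GKT}.
Higher-order discrete gradient methods for dissipative Hamiltonian systems with constant structure matrices are developed in~\cite{LMMS}.
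These constructions start from a representation of the dynamics in terms of the gradient of the storage function $\ham$.

Karsai and Schulze~\cite{KS} treat QSR-dissipative systems, that is, systems with a quadratic supply rate, without such a representation being given; see~\cite{BK} for the passive case.
Their main theorem establishes local well-posedness and order two.
It requires equally many inputs and outputs, invertibility of a matrix $\mathbf{Q}k(z)+\mathbf{S}$ formed from the supply rate and the feedthrough, and $\nabla\ham\neq0$ along the trajectory.
The last condition excludes every system that starts at a minimum of its energy.

Projection and relaxation methods reach higher order for general functionals~\cite{GQ,CLMR,RLK}.
They correct the end point of a step so that the functional takes a target value, which may be computed by a positive quadrature rule.
Their analysis relies on nondegeneracy conditions such as those in~\cite[Theorems~2.13 and~2.14]{RLK}.
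Estimates that are uniform near critical points were proved by Norton and Quispel~\cite{NQ}, see also~\cite{NMQSZ}.
These concern first integrals of autonomous systems $\dot z=f(z)$ with $\norm{f}\le C\norm{\nabla\ham}$.
Such a bound fails when an input drives the state through a critical point, and also when the state moves inside the critical set.

For sufficiently smooth data and sufficiently small steps, we prove the following.
\begin{itemize}
\item We construct a scheme with an exact power balance at $N$ Gauss nodes, for arbitrary supply rates and dimensions.
It is well-posed and has order $2N-\kappa$ if $\nabla\ham(z(t))$ vanishes to order at most $\kappa<N$ in time.
If the critical points on the trajectory have type $D$, it has order $p$ as soon as $N\ge(D-1)(p+1)$, however the trajectory meets them (Theorem~\ref{thm:main}).
This covers all real-analytic storage functions, including those with degenerate and non-isolated critical points.
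\item For even $D$, any scheme with this balance needs $N\ge D(p-1)/2$ nodes in the worst case.
For a storage function that is merely $C^\infty$, no $N$ guarantees an order above one (Proposition~\ref{prop:lower}).
\item For quadratic supply rates with a smoothly factored dissipation rate, both obstructions disappear if the outputs may be adjusted, as they are in~\cite{KS}.
We obtain an exact balance at $N$ nodes, order $2N$ for the state, and order $N$ for the outputs, for every $\ham\in C^1$ (Theorem~\ref{thm:qsr}).
In this generality, a step is a finite-dimensional global minimization.
For smooth $\ham$ of finite type, it reduces to the first scheme and an explicit formula.
\end{itemize}

The use of Gauss quadrature along an accurate predictor is taken from~\cite{CLMR}, see also~\cite[Section~3.3]{RLK}.
We depart from these methods in two ways.
We correct the states at the quadrature nodes along with the end point, and show that this can fail only if the entire step is almost critical.
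For such steps, we construct two accurate candidates whose energy defects have opposite signs.

Section~\ref{sec:setting} fixes the setting.
Section~\ref{sec:time} contains the schemes and their analysis, and Section~\ref{sec:examples} gives examples.
Two auxiliary results are proved in Appendix~\ref{app}.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms and $B(x,r)$ for an open ball.
For a tuple $\xi$ of vectors, $\norm{\xi}_\infty$ is the largest norm of its components.
The space $\mathbb{P}_{N-1}$ consists of the vector-valued polynomials of degree at most $N-1$.
The constants $c,C>0$ may change from line to line and do not depend on the time grid.

\section{Problem setting}\label{sec:setting}

\subsection{Dynamical systems}

We study systems
\begin{equation}\label{eq:system}
\dot z=f(z,u),\quad z(0)=z_0,\qquad y=h(z,u),
\end{equation}
with $f\colon\RR^n\times\RR^m\to\RR^n$ and $h\colon\RR^n\times\RR^m\to\RR^l$.
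The systems in~\cite{KS} are the special case $f=f_0(z)+g(z)u$, $h=h_0(z)+k(z)u$, $l=m$.
Throughout, we fix an input $u$ and assume that the corresponding solution $z$ exists on $[0,T]$.
We set $\traj=z([0,T])$.

\subsection{Dissipativity}

We use dissipativity in its differential form.

\begin{assumption}\label{as:diss}
There are a storage function $\ham\in C^1(\RR^n,\RR)$, a supply rate $s$, and a dissipation rate $d\ge0$ such that, on $\RR^n\times\RR^m$,
\begin{equation}\label{eq:power}
\sigma(z,u):=\nabla\ham(z)\tp f(z,u)=s(u,h(z,u))-d(z,u).
\end{equation}
\end{assumption}

The following stronger assumption is needed only in Section~\ref{sec:qsr}.

\begin{assumption}\label{as:qsr}
Assumption~\ref{as:diss} holds with
\[
s(u,y)=y\tp\mathbf{Q}y+2y\tp\mathbf{S}u+u\tp\mathbf{R}u,\qquad d(z,u)=\norm{v(z,u)}^2,
\]
where $\mathbf{Q}$ and $\mathbf{R}$ are symmetric, $\mathbf{S}\in\RR^{l,m}$, and $v$ takes values in $\RR^{l'}$.
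For lossless systems we take $l'=0$.
\end{assumption}

The Hill--Moylan conditions~\cite{HM}, which are assumed in~\cite{KS}, give Assumption~\ref{as:qsr} with $v=\ell(z)+W(z)u$.

\subsection{Critical points of the storage function}

Let $\crit=\{x\in\RR^n\mid\nabla\ham(x)=0\}$.
We measure degeneracy either along the trajectory or in the state space.

\begin{definition}[contact order]
The trajectory has \emph{contact order at most $\kappa$} if, at each $t\in[0,T]$, one of the derivatives of order $0,\dots,\kappa$ of $t\mapsto\nabla\ham(z(t))$ is nonzero.
\end{definition}

The hypothesis of~\cite{KS} is the case $\kappa=0$.

\begin{definition}[finite type]
Let $D\ge2$ be an integer.
A point $a\in\crit$ has \emph{type $D$} if there is $C_0>0$ such that all $x$ in a neighborhood of $a$ satisfy
\begin{align}
\dist(x,\crit)^{D-1}&\le C_0\norm{\nabla\ham(x)},\label{eq:L1}\\
|\ham(x)-\ham(a)|^{1-1/D}&\le C_0\norm{\nabla\ham(x)}.\label{eq:L2}
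\end{align}
\end{definition}

Nondegenerate critical points have type $2$ by Taylor's formula.
If $\ham$ is real-analytic, then every critical point has type $D$ for some $D$.
These are the two classical inequalities of {\L}ojasiewicz, see~\cite[Section~6]{BM}.
Type $D$ implies every larger type.
It also passes to nearby critical points, since by~\eqref{eq:L2} they have the same energy.
Hence, for real-analytic $\ham$, a single $D$ serves for the compact set $\crit\cap\traj$.

If $\crit\ne\emptyset$, we denote by $\pi(x)$ a critical point nearest to $x$, with ties broken lexicographically.

\section{Time discretization}\label{sec:time}

Consider a grid $0=t_0<\dots<t_q=T$ with $\tau_i=t_{i+1}-t_i$ and $\taum=\max_i\tau_i$.
When describing a single step, we write $(x,t,\tau)$ for $(z_i,t_i,\tau_i)$.

\subsection{Quadrature and predictor}

Let $0<c_1<\dots<c_N<1$ and $b_1,\dots,b_N>0$ be the Gauss nodes and weights on $[0,1]$.
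There is $C_N>0$ such that every scalar $\varphi\in C^{2N}([0,1])$ satisfies
\begin{equation}\label{eq:gauss}
\int_0^1\varphi(\theta)\,\mathrm{d}\theta-\sum_{j=1}^Nb_j\varphi(c_j)=C_N\varphi^{(2N)}(\theta_*)
\end{equation}
for some $\theta_*\in(0,1)$, see~\cite[Section~2.7]{DR}.
Put $u_j=u(t+c_j\tau)$.
The unknown of a step is $\xi=(w,Z_1,\dots,Z_N)$, where $w$ approximates the state at $t+\tau$ and $Z_j$ approximates it at $t+c_j\tau$.
We seek a zero of the \emph{energy defect}
\[
E_x(\xi)=\ham(w)-\ham(x)-\tau\sum_{j=1}^Nb_j\sigma(Z_j,u_j).
\]

Fix an explicit Runge--Kutta method of order $2N$ with abscissae in $[0,1]$, for instance an extrapolated Euler method~\cite[Section~II.9]{HNW}.
If the right-hand side has bounded continuous derivatives up to order $2N$, its local error is at most $C\tau^{2N+1}$, where $C$ depends only on the method and these bounds~\cite[Section~II.3]{HNW}.
The \emph{predictor} $\pred(x)$ is the tuple obtained from single steps of lengths $\tau,c_1\tau,\dots,c_N\tau$, each starting from $x$ at time $t$.

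\subsection{Proposed discretization scheme}

If the gradient of $E_x$ at the predictor is large compared with the defect, we search along this gradient.
Otherwise, we enclose a zero between two candidates.
The first lies in the critical set, where $\sigma$ vanishes.
The second is the predictor for a slightly displaced initial value.

\begin{scheme}[arbitrary supply rates]\label{scheme:main}
Compute $\tilde\xi=(\tilde w,\tilde Z_1,\dots,\tilde Z_N)=\pred(x)$, and define $G=(G_0,\dots,G_N)$ and $\Gamma\ge0$ by
\[
G_0=\nabla\ham(\tilde w),\qquad G_j=-\nabla_z\sigma(\tilde Z_j,u_j),\qquad
\Gamma^2=\norm{G_0}^2+\tau\sum_{j=1}^Nb_j\norm{G_j}^2.
\]
\emph{Regular step.}
If $|E_x(\tilde\xi)|\le\tau\Gamma^2$, let $\xi$ be the zero of $E_x$ on the segment $\{\tilde\xi-\lambda G\mid|\lambda|\le2\tau\}$.

\smallskip\noindent
\emph{Singular step.}
Otherwise, proceed as follows.
\begin{enumerate}[(1),nosep]
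\item Set $\xi^0=(\pi(\tilde w),\pi(\tilde Z_1),\dots,\pi(\tilde Z_N))$.
If $E_x(\xi^0)=0$, take $\xi=\xi^0$ and stop.
\item Set $\varepsilon=-\sign E_x(\xi^0)$ and $\alpha=(1+2\norm{\nabla^2\ham(x)})^{-1}$.
Iterate
\begin{equation}\label{eq:iteration}
x_0=x,\qquad x_{k+1}=x_k+\varepsilon\alpha\nabla\ham(x_k)
\end{equation}
up to the first $k$ with $\varepsilon(\ham(x_k)-\ham(x))\ge\tau^{2N}$, and set $\xi^1=\pred(x_k)$.
\item Let $\xi$ be the limit of bisection for $E_x$ on the segment from $\xi^0$ to $\xi^1$.
\end{enumerate}
In both cases, the result of step $i$ is $(z_{i+1},Z_{i1},\dots,Z_{iN})=\xi$.
\end{scheme}

We call a regular step \emph{well-posed} if its segment contains exactly one zero.
We call a singular step well-posed if $\xi^0$ is defined and either $E_x(\xi^0)=0$, or~\eqref{eq:iteration} stops after finitely many iterations and $E_x(\xi^0)E_x(\xi^1)<0$.
A well-posed step determines $\xi$ uniquely, and $E_x(\xi)=0$.

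\begin{theorem}[well-posedness and order]\label{thm:main}
Let $f,u\in C^{2N}$ and $\ham\in C^{2N+1}$.
Suppose that one of the following holds.
\begin{enumerate}[(i),nosep]
\item The trajectory has contact order at most $\kappa<N$. In this case, let $p=2N-\kappa$.
\item Every point of $\crit\cap\traj$ has type $D\le N$. In this case, let $p=\frac{N}{D-1}-1$.
\end{enumerate}
Then, on every grid with sufficiently small $\taum$, all steps of Scheme~\ref{scheme:main} are well-posed, and
\begin{equation}\label{eq:order}
\max_i\norm{z_i-z(t_i)}+\max_{i,j}\norm{Z_{ij}-z(t_i+c_j\tau_i)}\le C\taum^p.
\end{equation}
In case (i), all steps are regular.
\end{theorem}

\begin{proof}
We estimate the predictor, show that $\Gamma$ controls $\nabla\ham$ on the whole step, and analyze regular steps.
We then derive local error bounds in the two cases and sum them.

Let $K$ be a closed ball containing all points within distance $2$ of $\traj$.
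We consider steps with $[t,t+\tau]\subseteq[0,T]$ and
\begin{equation}\label{eq:admissible}
\norm{x-z(t)}\le\rho,\qquad 0<\tau\le\tau_*,
\end{equation}
where $\rho\le\frac12$ and $\tau_*\le1$ will be decreased finitely many times.
All constants are independent of $x$, $t$, and $\tau$.

\paragraph{The predictor}
For $\dist(x',\traj)\le1$, let $\zeta_{x'}$ solve the differential equation with $\zeta_{x'}(t)=x'$.
For small $\tau_*$, this solution stays in $K$ on $[t,t+\tau]$, has bounded derivatives up to order $2N+1$, and is uniformly Lipschitz in $x'$.
Let $\xi^*(x')$ be the tuple of its values at $t+\tau,t+c_1\tau,\dots,t+c_N\tau$.
By the chain rule, $E_{x'}(\xi^*(x'))$ is the quadrature error for $\sigma(\zeta_{x'},u)$ on $[t,t+\tau]$, which is $O(\tau^{2N+1})$ by~\eqref{eq:gauss}.
The Runge--Kutta estimate and the Lipschitz continuity of $E_{x'}$ on $K^{N+1}$ give
\begin{equation}\label{eq:predictor}
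\norm{\pred(x')-\xi^*(x')}_\infty\le C\tau^{2N+1},\qquad |E_{x'}(\pred(x'))|\le C\tau^{2N+1}.
\end{equation}
From now on, we write $\zeta=\zeta_x$, $\xi^*=\xi^*(x)$, and $\tilde E=E_x(\tilde\xi)$.

\paragraph{The gradient along a step}
Set $e=\nabla\ham(\zeta)$ and $\eta=\nabla_z\sigma(\zeta,u)$ on $[t,t+\tau]$.
Differentiating the definition of $\sigma$ gives $\nabla_z\sigma=\nabla^2\ham\,f+(\partial_zf)\tp\nabla\ham$, so
\[
\dot e=\eta-\partial_zf(\zeta,u)\tp e.
\]
Gr\"onwall's inequality, applied backward in time, yields
\[
\max\norm{e}\le C\big(\norm{e(t+\tau)}+\tau\max\norm{\eta}\big).
\]
By~\eqref{eq:predictor} and the definition of $\Gamma$,
\[
\norm{e(t+\tau)}\le\Gamma+C\tau^{2N+1},\qquad
\norm{\eta(t+c_j\tau)}\le C\tau^{-1/2}\Gamma+C\tau^{2N+1}.
\]
The function $\eta$ has bounded derivatives up to order $2N-1\ge N$.
Lagrange interpolation at the $N$ nodes therefore gives $\max\norm{\eta}\le C(\tau^{-1/2}\Gamma+\tau^N)$.
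Altogether,
\begin{equation}\label{eq:key}
\max_{[t,t+\tau]}\norm{\nabla\ham(\zeta)}\le C(\Gamma+\tau^{N+1}).
\end{equation}

\paragraph{Regular steps}
Let $|\tilde E|\le\tau\Gamma^2$.
If $\Gamma=0$, the segment consists of the single zero $\tilde\xi$, and~\eqref{eq:predictor} implies all the error bounds claimed below.
Otherwise, consider $\psi(\lambda)=E_x(\tilde\xi-\lambda G)$ for $|\lambda|\le2\tau$.
The segment lies in $K^{N+1}$, where $\nabla^2\ham$ and $\nabla_z^2\sigma$ are bounded.
Thus $\psi'(0)=-\Gamma^2$ and $|\psi''|\le C\Gamma^2$, and for small $\tau_*$ we get $\psi'\le-\Gamma^2/2$.
Since $|\psi(0)|\le\tau\Gamma^2$, there is exactly one zero, and it satisfies $|\lambda|\le2|\tilde E|/\Gamma^2$.
The step is well-posed, with
\begin{equation}\label{eq:regular}
\norm{w-\tilde w}\le\frac{2|\tilde E|}{\Gamma},\qquad
\norm{\xi-\tilde\xi}_\infty\le\frac{C|\tilde E|}{\tau^{1/2}\Gamma}.
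\end{equation}

\paragraph{Local error in case (i)}
The derivatives $e^{(k)}(t)$, $k\le\kappa$, are continuous functions of $(x,t)$.
For $x=z(t)$, they do not vanish simultaneously.
By compactness, $\max_{k\le\kappa}\norm{e^{(k)}(t)}\ge c$ if $\rho$ is small.
Taylor's formula for $\theta\mapsto e(t+\theta\tau)$ and the equivalence of norms on polynomials of degree at most $\kappa$ give
\[
\max\norm{e}\ge c\tau^\kappa-C\tau^{\kappa+1}.
\]
With~\eqref{eq:key}, this implies $\Gamma\ge c\tau^\kappa$ for small $\tau_*$.
As $\kappa<N$, it follows from~\eqref{eq:predictor} that the step is regular, and~\eqref{eq:regular} yields
\begin{equation}\label{eq:local1}
\norm{w-\zeta(t+\tau)}\le C\tau^{2N+1-\kappa},\qquad
\norm{\xi-\xi^*}_\infty\le C\tau^{2N+1/2-\kappa}.
\end{equation}

\paragraph{Local error in case (ii)}
We show that the step is well-posed and
\begin{equation}\label{eq:local2}
\norm{\xi-\xi^*}_\infty\le C\tau^{N/(D-1)}.
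\end{equation}
In a regular step with $\Gamma>0$, we have $|\tilde E|/\Gamma\le(\tau|\tilde E|)^{1/2}\le C\tau^{N+1}$.
Then~\eqref{eq:local2} follows from~\eqref{eq:predictor} and~\eqref{eq:regular}.

To treat singular steps, cover $\crit\cap\traj$ by finitely many balls $B(a,r)$, centered in this set, such that~\eqref{eq:L1} and~\eqref{eq:L2} hold on $B(a,2r)$.
For small $\rho$ and $\gamma>0$, every $x$ with $\dist(x,\traj)\le\rho$ and $\norm{\nabla\ham(x)}\le\gamma$ lies in one of the balls $B(a,r)$.
Otherwise, compactness would produce a point of $\crit\cap\traj$ outside their union.

In a singular step, $\Gamma^2<|\tilde E|/\tau\le C\tau^{2N}$.
By~\eqref{eq:key} and~\eqref{eq:predictor}, we have $\norm{\nabla\ham}\le C\tau^N$ at $x$ and at all components of $\tilde\xi$.
For small $\tau_*$, the point $x$ thus lies in one of the balls $B(a,r)$.
The components of $\tilde\xi$ are within $C\tau$ of $x$, so~\eqref{eq:L1} applies to them and gives
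\begin{equation}\label{eq:xi0}
\norm{\xi^0-\xi^*}_\infty\le C\tau^{N/(D-1)}.
\end{equation}
In particular, $\pi(\tilde w)\in B(a,2r)$, and~\eqref{eq:L2} shows that $\ham(\pi(\tilde w))=\ham(a)$.
Since $\sigma$ vanishes at critical points,
\[
E_x(\xi^0)=\ham(a)-\ham(x).
\]
If this number is zero, we are done.

Otherwise, $\varepsilon=\sign(\ham(x)-\ham(a))$.
Choose $\rho_1\in(0,\frac12]$ below all radii of the cover and so small that $\nabla^2\ham$ differs by at most $\frac12$ between points of $K$ at distance at most $\rho_1$.
On the closed ball of radius $\rho_1$ around $x$, we then have~\eqref{eq:L2} and $\alpha\norm{\nabla^2\ham}\le\frac12$.
For small $\tau_*$, Lemma~\ref{lem:escape} applies with $\delta=\tau^{2N}$.
Hence~\eqref{eq:iteration} stops at a point $x_k$ of this ball with
\[
\norm{x_k-x}\le C(\tau^{2N/D}+\tau^N)\le C\tau^{N/(D-1)},
\]
where we used $D\ge2$.
Applying~\eqref{eq:predictor} with $x'=x_k$ and using the Lipschitz dependence of $\xi^*(x')$ on $x'$, we obtain
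\begin{equation}\label{eq:xi1}
\norm{\xi^1-\xi^*}_\infty\le C\tau^{N/(D-1)}
\end{equation}
and, for small $\tau_*$,
\[
\varepsilon E_x(\xi^1)=\varepsilon\big(\ham(x_k)-\ham(x)\big)+\varepsilon E_{x_k}(\pred(x_k))\ge\tau^{2N}-C\tau^{2N+1}>0.
\]
As $\varepsilon E_x(\xi^0)<0$, the step is well-posed.
Its result is a convex combination of $\xi^0$ and $\xi^1$, so~\eqref{eq:xi0} and~\eqref{eq:xi1} give~\eqref{eq:local2}.

\paragraph{Global error}
By~\eqref{eq:local1} or~\eqref{eq:local2}, every step satisfying~\eqref{eq:admissible} is well-posed, with local error $O(\tau^{p+1})$ at the end point and $O(\tau^p)$ at the nodes.
Since $p>0$, Lemma~\ref{lem:global} shows that all steps on a sufficiently fine grid satisfy~\eqref{eq:admissible}, and it bounds the first term in~\eqref{eq:order}.
The second is bounded by $\norm{Z_{ij}-z(t_i+c_j\tau_i)}\le C\tau_i^p+C\norm{z_i-z(t_i)}$.
\end{proof}

The scheme does not use $s$, $\kappa$, $D$, or $C_0$.
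For $N=1$ and $\kappa=0$, the theorem gives order two under the smoothness assumptions of~\cite{KS}, where $\ham\in C^3$ follows from the regularity of the discrete gradient.
No invertibility condition is needed.
Unlike the scheme of~\cite{KS}, ours is not designed to be symmetric, and we do not claim that a step depends continuously on $x$.

\begin{remark}[uniformity in the input]\label{rem:uniform}
The proof of~\eqref{eq:local2} uses the trajectory only through the compact set $\traj$.
It uses the input only through bounds on its derivatives of order $0,\dots,2N$ on $[t,t+\tau]$.
In case (ii), well-posedness of a step and~\eqref{eq:local2} therefore hold uniformly for any family of inputs on $[t,t+\tau]$ with common bounds of this kind, where $\xi^*$ refers to the input in question.
\end{remark}

The balance of Scheme~\ref{scheme:main} involves the unmodified output map and dissipation rate.

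\begin{proposition}[discrete power balance]
Let Assumption~\ref{as:diss} hold, and set $u_{ij}=u(t_i+c_j\tau_i)$ and $y_{ij}=h(Z_{ij},u_{ij})$.
Every well-posed step of Scheme~\ref{scheme:main} satisfies
\begin{equation}\label{eq:balance}
\frac{\ham(z_{i+1})-\ham(z_i)}{\tau_i}=\sum_{j=1}^Nb_j\big(s(u_{ij},y_{ij})-d(Z_{ij},u_{ij})\big).
\end{equation}
In particular, the left-hand side is at most $\sum_jb_js(u_{ij},y_{ij})$, with equality for lossless systems.
\end{proposition}

\begin{proof}
Insert~\eqref{eq:power} into $E_x(\xi)=0$, and use $b_j>0$ and $d\ge0$.
\end{proof}

\subsection{The number of nodes}

The dependence on $D$ in Theorem~\ref{thm:main} is forced by the balance~\eqref{eq:balance}, whichever scheme is used to achieve it.

\begin{proposition}[lower bounds]\label{prop:lower}
Consider the scalar lossless system $\dot z=u$, $y=\ham'(z)$, $z_0=0$, with $s(u,y)=yu$.
Let $\xi$ be any tuple satisfying~\eqref{eq:balance} on $[0,\tau]$, and let $\xi^*$ be the tuple of exact values.
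\begin{enumerate}[(i),nosep]
\item Let $\ham(z)=z^D$ with $D\ge2$ even, $\nu=\lceil(2N+1)/D\rceil$, and $u(t)=\nu t^{\nu-1}$.
Then $\norm{\xi-\xi^*}_\infty\ge c\tau^\nu$.
\item Let $\ham(z)=\exp(-1/z^2)$, $\ham(0)=0$, and $u=1$.
Then $\norm{\xi-\xi^*}_\infty\ge c\tau$ for all small $\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $z(t)=t^\nu$.
With $\xi=\tau^\nu(\omega_0,\dots,\omega_N)$, the balance becomes
\[
\omega_0^D=D\nu\sum_{j=1}^Nb_j\omega_j^{D-1}c_j^{\nu-1}.
\]
This equation defines a closed set that is independent of $\tau$.
Since $D\nu-1\ge2N$, formula~\eqref{eq:gauss} gives $D\nu\sum_jb_jc_j^{D\nu-1}<1$.
The point $\tau^{-\nu}\xi^*=(1,c_1^\nu,\dots,c_N^\nu)$ therefore has positive distance from that set.

(ii) Here $z(t)=t$.
Choose $c>0$ with $\beta:=c_N+c<1-c$, and suppose that $\norm{\xi-\xi^*}_\infty<c\tau$.
The function $\ham'$ is increasing near zero, so for small $\tau$ the balance implies
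\[
\exp\Big(-\frac1{(1-c)^2\tau^2}\Big)\le\ham(w)=\tau\sum_{j=1}^Nb_j\ham'(Z_j)\le\frac{2}{\beta^3\tau^2}\exp\Big(-\frac1{\beta^2\tau^2}\Big).
\]
This is false for small $\tau$.
\end{proof}

In (i), the origin has type $D$, and~\eqref{eq:order} with an integer $p$ requires $p\le\nu$, that is, $N\ge D(p-1)/2$.
For even $D$ and $p\to\infty$, the sufficient number $(D-1)(p+1)$ is thus within a factor of two of the necessary one.
By (ii), smoothness alone cannot replace the alternative in Theorem~\ref{thm:main}.

\subsection{Quadratic supply rates}\label{sec:qsr}

In~\cite{KS}, the discrete output and the factor $v$ of the dissipation rate are approximations that need not be point values of $h$ and $v$.
We now allow the same freedom.
Let Assumption~\ref{as:qsr} hold, put $\chi=(h,v)$, and for $X=(Y,V)\in\RR^{l+l'}$ define
\[
\varrho(u,X)=s(u,Y)-\norm{V}^2.
\]
Then $\sigma(z,u)=\varrho(u,\chi(z,u))$.
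The part of $\varrho$ that is quadratic in $X$ has the matrix $\mathbf{M}=\operatorname{diag}(\mathbf{Q},-I)$.
We require $w$ and $X_j=(Y_j,V_j)$ to satisfy
\begin{equation}\label{eq:qsrbalance}
\frac{\ham(w)-\ham(x)}{\tau}=\sum_{j=1}^Nb_j\big(s(u_j,Y_j)-\norm{V_j}^2\big).
\end{equation}
For $N=1$, this is the form of the balance in~\cite{KS}.

For the supply $y\tp u$, it is well known that averaging or projecting the output preserves the supplied energy, see~\cite{CF,GKT}.
For $\mathbf{M}\ne0$, projection leaves a remainder.
The next lemma removes it by a constant shift, without a rank condition.

\begin{lemma}[compression of outputs]\label{lem:compress}
Let $\mu$ be Lebesgue measure on $[0,1]$ or a Gauss rule with at least $N$ nodes, and let $\norm{\cdot}_\mu$ be the norm of $L^2(\mu)$.
For $U\in\mathbb{P}_{N-1}$ and $\varphi\in L^2(\mu;\RR^{l+l'})$, there is an explicitly given $X\in\mathbb{P}_{N-1}$ with
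\[
\sum_{j=1}^Nb_j\varrho(U(c_j),X(c_j))=\int\varrho(U,\varphi)\,\mathrm{d}\mu
\]
and $\norm{X-P}_\mu\le2\norm{\varphi-P}_\mu$ for all $P\in\mathbb{P}_{N-1}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\mathbb{P}_{N-1}$ in $L^2(\mu)$, and let $\varphi_\perp=\varphi-\Pi\varphi$.
By orthogonality,
\[
\int\varrho(U,\varphi)\,\mathrm{d}\mu=\int\varrho(U,\Pi\varphi)\,\mathrm{d}\mu+\Delta,\qquad
\Delta=\int\varphi_\perp\tp\mathbf{M}\varphi_\perp\,\mathrm{d}\mu.
\]
If $\Delta=0$, take $X=\Pi\varphi$.
Otherwise, let $\lambda$ be the largest eigenvalue of $\mathbf{M}$ if $\Delta>0$ and the smallest if $\Delta<0$, and let $X_*$ be a corresponding unit eigenvector.
Then $0<\Delta/\lambda\le\norm{\varphi_\perp}_\mu^2$.

Adding $\beta X_*$ to $\Pi\varphi$ changes $\int\varrho(U,\Pi\varphi)\,\mathrm{d}\mu$ by $\lambda\beta^2+\gamma\beta$, where $\gamma=\int X_*\tp\nabla_X\varrho(U,\Pi\varphi)\,\mathrm{d}\mu$.
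The equation $\lambda\beta^2+\gamma\beta=\Delta$ has two real roots, because their product $-\Delta/\lambda$ is negative.
Let $\beta$ be the root of smaller modulus, or the positive root in case of a tie, and set $X=\Pi\varphi+\beta X_*$.
Then $|\beta|\le\norm{\varphi_\perp}_\mu$.

The claimed identity holds because both $\mu$ and the $N$-point rule integrate the polynomial $\varrho(U,X)$ exactly.
Finally, $\norm{\Pi\varphi-P}_\mu$ and $\norm{\varphi_\perp}_\mu$ are both at most $\norm{\varphi-P}_\mu$, which gives the estimate.
\end{proof}

\begin{scheme}[quadratic supply rates]\label{scheme:qsr}
Let $U\in\mathbb{P}_{N-1}$ be given by $U(c_j)=u_j$.
On $[t,t+\tau]$, replace the input by $\hat u(t+\theta\tau)=U(\theta)$, and use one of the following variants.
\begin{enumerate}[(a)]
\item Compute the predictor $(\tilde w,\tilde Z_1,\dots,\tilde Z_N)$ for $\hat u$.
Let $(w,X_1,\dots,X_N)$ be a global minimizer of
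\[
\tau^{-2N-2}\norm{w-\tilde w}^2+\sum_{j=1}^Nb_j\norm{X_j-\chi(\tilde Z_j,u_j)}^2
\]
subject to~\eqref{eq:qsrbalance}.
\item Perform one step of Scheme~\ref{scheme:main} for $\hat u$ with $N'=(D-1)(2N+1)$ nodes $c'_k$, and call the result $(w,Z'_1,\dots,Z'_{N'})$.
Apply Lemma~\ref{lem:compress} to the $N'$-point rule and $\varphi(c'_k)=\chi(Z'_k,U(c'_k))$, and set $X_j=X(c_j)$.
\end{enumerate}
The result of step $i$ is $z_{i+1}=w$ and $X_{ij}=X_j$.
\end{scheme}

\begin{theorem}[order $2N$ for QSR-dissipative systems]\label{thm:qsr}
Let Assumption~\ref{as:qsr} hold with $f,u\in C^{2N}$ and $h,v\in C^N$.
On every grid with sufficiently small $\taum$, variant (a) has a minimizer in each step.
Every choice of minimizers satisfies~\eqref{eq:qsrbalance} and
\[
\max_i\norm{z_i-z(t_i)}\le C\taum^{2N},\qquad
\max_{i,j}\norm{X_{ij}-\chi(z,u)(t_i+c_j\tau_i)}\le C\taum^N.
\]
If, in addition, every point of $\crit\cap\traj$ has type $D$, $f\in C^{2N'}$, and $\ham\in C^{2N'+1}$, then variant (b) is well-posed on sufficiently fine grids and satisfies the same balance and estimates.
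\end{theorem}

\begin{proof}
Consider a step satisfying~\eqref{eq:admissible}.
Let $\zeta$ and $\hat\zeta$ be the solutions starting from $x$ at time $t$ with the inputs $u$ and $\hat u$.

\paragraph{Interpolation of the input}
The divided differences of $u$ of order less than $N$ are bounded.
By Newton's formula, all derivatives of $\hat u$ are therefore bounded on the step, uniformly in $\tau$.
Moreover, $\norm{\hat u-u}\le C\tau^N$, and hence $\norm{\hat\zeta-\zeta}\le C\tau^{N+1}$.
Linearizing $f$ along $(\zeta,u)$ leaves a remainder $O(\tau^{2N})$, so variation of constants gives
\[
\hat\zeta(t+\tau)-\zeta(t+\tau)=\int_t^{t+\tau}A(t')\big(\hat u(t')-u(t')\big)\,\mathrm{d}t'+O(\tau^{2N+1}).
\]
Here $A$ is the transition matrix of the linearization times $\partial_uf(\zeta,u)$, and it has bounded derivatives up to order $N$.
Replacing $A$ by its Taylor polynomial of degree $N-1$ changes the integral by $O(\tau^{2N+1})$.
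The new integrand has bounded derivatives up to order $2N$ and vanishes at the Gauss nodes.
By~\eqref{eq:gauss},
\begin{equation}\label{eq:interp}
\norm{\hat\zeta(t+\tau)-\zeta(t+\tau)}\le C\tau^{2N+1}.
\end{equation}

\paragraph{Accuracy of the compression}
Let $\varphi^*(\theta)=\chi(\zeta,u)(t+\theta\tau)$, and let $P$ be its Taylor polynomial of degree $N-1$.
Then $\norm{\varphi^*-P}\le C\tau^N$ on $[0,1]$.
Suppose that $\norm{\varphi-\varphi^*}\le C\tau^N$ on the support of $\mu$.
Lemma~\ref{lem:compress} gives $\norm{X-P}_\mu\le C\tau^N$.
Since $\norm{X-P}_\mu^2=\sum_jb_j\norm{X(c_j)-P(c_j)}^2$, it follows that
\begin{equation}\label{eq:output}
\norm{X(c_j)-\varphi^*(c_j)}\le C\tau^N.
\end{equation}

\paragraph{Variant (a)}
Take $\mu$ to be Lebesgue measure and $\varphi(\theta)=\chi(\hat\zeta,\hat u)(t+\theta\tau)$.
Integrating~\eqref{eq:power} along $\hat\zeta$ and applying Lemma~\ref{lem:compress} shows that $(\hat\zeta(t+\tau),X(c_1),\dots,X(c_N))$ satisfies~\eqref{eq:qsrbalance}.
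The feasible set is thus nonempty and closed.
The objective is coercive, so a minimizer exists.

The predictor satisfies $\norm{\tilde w-\hat\zeta(t+\tau)}\le C\tau^{2N+1}$ and $\norm{\chi(\tilde Z_j,u_j)-\varphi^*(c_j)}\le C\tau^{N+1}$.
Together with~\eqref{eq:output}, this bounds the objective at our feasible point by $C\tau^{2N}$.
The same bound holds at every minimizer.
With~\eqref{eq:interp}, we conclude that
\begin{equation}\label{eq:local3}
\norm{w-\zeta(t+\tau)}\le C\tau^{2N+1},\qquad\norm{X_j-\varphi^*(c_j)}\le C\tau^N.
\end{equation}

\paragraph{Variant (b)}
Apply Remark~\ref{rem:uniform} to the inputs $\hat u$, with $N'$ in place of $N$.
The inner step is well-posed and approximates $\hat\zeta$ at the end point and at all $N'$ nodes with error $O(\tau^{N'/(D-1)})=O(\tau^{2N+1})$.
Its balance~\eqref{eq:balance} and Lemma~\ref{lem:compress} give~\eqref{eq:qsrbalance}.
The estimates~\eqref{eq:interp} and~\eqref{eq:output} give~\eqref{eq:local3}.

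\paragraph{Global error}
In both variants, the state estimate follows from~\eqref{eq:local3} and Lemma~\ref{lem:global}.
The estimate for $X_{ij}$ then follows from~\eqref{eq:local3} and the Lipschitz dependence of $\varphi^*$ on $x$.
\end{proof}

The exponent $2N+1$ in~\eqref{eq:local3} is optimal for schemes that see only the $N$ input samples of a step.
For $\dot z=u$, such a scheme cannot distinguish the input $0$ from $t'\mapsto\prod_j(t'-t-c_j\tau)^2$, whose derivatives are uniformly bounded on the step and whose integral is $c\tau^{2N+1}$.

\section{Examples}\label{sec:examples}

We give three situations outside the main theorem of~\cite{KS}.
In each, the input is smooth and the solution is assumed to exist on $[0,T]$.

\begin{example}[pendulum started at rest]
Let $\dot z_1=z_2$, $\dot z_2=-\sin z_1-\lambda z_2+u$, and $y=z_2$, with $\lambda\ge0$.
The system is passive with $\ham=1-\cos z_1+\frac12z_2^2$, and the initial value $z_0=0$ is critical.
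All critical points, including the upright position, have type $2$.
For every initial value, Scheme~\ref{scheme:main} with $N\ge2$ has order at least $N-1$, and Scheme~\ref{scheme:qsr}(b) with $N'=2N+1$ has order $2N$.
\end{example}

\begin{example}[quartic oscillator with two inputs]
Let $\dot z_1=z_2$, $\dot z_2=-z_1^3-z_2+u_1+u_2$, and $y=z_2$.
For $\ham=\frac12z_1^4+z_2^2$,
\[
\sigma=2\norm{u}^2-y^2-(y-u_1-u_2)^2-(u_1-u_2)^2.
\]
Thus Assumption~\ref{as:qsr} holds with $\mathbf{Q}=-1$, $\mathbf{S}=0$, and $\mathbf{R}=2I$.
The input and output dimensions differ, $\mathbf{Q}k+\mathbf{S}=0$, and the only critical point is the degenerate minimum at the origin.
It has type $4$, so both theorems apply, with $\pi\equiv0$.
\end{example}

\begin{example}[motion inside the critical set]\label{ex:cycle}
On $\RR^2$, let $\omega=\norm{z}^2-1$, let $J$ be the rotation by a right angle, and consider
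\[
\dot z=Jz+(u-\omega^3)z,\qquad y=\omega^3\norm{z}^2.
\]
For $\ham=\omega^4/8$, we have $\sigma=yu-\norm{\nabla\ham}^2$.
All critical points have type $4$, so both theorems apply.
For $u=0$, the unit circle is a periodic orbit consisting of degenerate critical points, and the bound $\norm{f}\le C\norm{\nabla\ham}$ fails.
Starting on this orbit, any scheme that preserves passivity must return a point with $\ham\le0$, that is, a point of the circle.
The computation of critical points therefore cannot be avoided in general.
\end{example}

\section{Concluding remarks}

For smooth dissipative systems with a real-analytic storage function, exact discrete power balances are compatible with every order of accuracy, whatever the supply rate and the critical set.
For quadratic supply rates with a smoothly factored dissipation rate, the same holds for every $C^1$ storage function once the outputs may be adjusted.

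Our results concern exact arithmetic and small steps, and we have not carried out numerical experiments.
A regular step requires one monotone scalar equation to be solved.
A singular step also requires the map $\pi$ and a finite gradient iteration, for whose number of iterations we give no uniform bound.
The minimizer in Scheme~\ref{scheme:qsr}(a) need not be unique, and we make no claim about the cost of finding it.
Efficient implementations and the exact number of nodes needed for~\eqref{eq:balance} remain open.

\appendix
\section{Gradient iterations and global errors}\label{app}

The first lemma adapts the length estimate of {\L}ojasiewicz, in the discrete form of~\cite{AMA}, to an iteration that moves away from a critical value.

\begin{lemma}[leaving a critical level]\label{lem:escape}
Let $\ham\in C^2$, $\alpha>0$, and $\ham(x)\ne\ham_*$, and set $\varepsilon=\sign(\ham(x)-\ham_*)$.
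Suppose that
\[
\alpha\norm{\nabla^2\ham}\le\tfrac12,\qquad|\ham-\ham_*|^{1-1/D}\le C_0\norm{\nabla\ham}
\]
on the closed ball of radius $\rho_1$ around $x$.
Let $\delta>0$ satisfy
\[
R:=3DC_0\delta^{1/D}+\alpha\norm{\nabla\ham(x)}\le\rho_1.
\]
Then the iteration~\eqref{eq:iteration} has a first index $k$ with $\varepsilon(\ham(x_k)-\ham(x))\ge\delta$, and $\norm{x_k-x}\le R$.
\end{lemma}

\begin{proof}
Write $\phi_k=\varepsilon(\ham(x_k)-\ham_*)$ and $g_k=\norm{\nabla\ham(x_k)}$.
We show by induction, up to and including the stopping index, that $\phi_k\ge\phi_0>0$, $\norm{x_k-x}\le R$, and
\begin{equation}\label{eq:length}
\norm{x_k-x}\le2DC_0\big(\phi_k^{1/D}-\phi_0^{1/D}\big).
\end{equation}
This is clear for $k=0$.
Assume that it holds for $k$ and that $\phi_k<\phi_0+\delta$.
Subadditivity of the $D$-th root gives $\norm{x_k-x}\le2DC_0\delta^{1/D}$.
Since $\alpha g_k\le\alpha g_0+\frac12\norm{x_k-x}$, we obtain $\norm{x_{k+1}-x}\le R$.

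The hypotheses therefore hold on the segment from $x_k$ to $x_{k+1}$.
They give $g_k\ge\phi_0^{1-1/D}/C_0>0$ and, by Taylor's formula,
\[
\phi_{k+1}-\phi_k\ge\tfrac34\alpha g_k^2,\qquad
\phi_{k+1}^{1-1/D}\le C_0g_{k+1}\le\tfrac32C_0g_k.
\]
By concavity of the $D$-th root,
\[
\phi_{k+1}^{1/D}-\phi_k^{1/D}\ge\frac{\phi_{k+1}-\phi_k}{D\phi_{k+1}^{1-1/D}}\ge\frac{\alpha g_k}{2DC_0}=\frac{\norm{x_{k+1}-x_k}}{2DC_0}.
\]
This proves~\eqref{eq:length} for $k+1$.
Each iteration increases $\phi_k$ by at least $\frac34\alpha C_0^{-2}\phi_0^{2-2/D}$, so the stopping index is finite.
\end{proof}

The second lemma is the classical propagation of local errors along exact solutions, cf.~\cite[Section~II.3]{HNW}.
It needs no continuity of the numerical one-step map.

\begin{lemma}[global error]\label{lem:global}
Let $f(\cdot,u(t))$ have Lipschitz constant $L$ on $K$ for all $t\in[0,T]$, and let $p>0$.
Suppose that every step satisfying~\eqref{eq:admissible} can be carried out, that $\zeta_x$ stays in $K$ during the step, and that each possible result satisfies $\norm{w-\zeta_x(t+\tau)}\le C_1\tau^{p+1}$.
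If $\taum\le\tau_*$ and $C_1Te^{LT}\taum^p\le\rho$, then all steps starting from $z_0$ satisfy~\eqref{eq:admissible}, and
\[
\norm{z_i-z(t_i)}\le C_1t_ie^{Lt_i}\taum^p.
\]
\end{lemma}

\begin{proof}
The bound holds for $i=0$.
If it holds for $i$, then step $i$ satisfies~\eqref{eq:admissible}.
Gr\"onwall's inequality for the two exact solutions $\zeta_{z_i}$ and $z$ gives
\[
\norm{z_{i+1}-z(t_{i+1})}\le e^{L\tau_i}\norm{z_i-z(t_i)}+C_1\tau_i\taum^p\le C_1t_{i+1}e^{Lt_{i+1}}\taum^p.\qedhere
\]
\end{proof}

\end{document}
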